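# Approximate Superposition Beyond Bode's Limitations: Shaped Multi-State Reset Control for Inputs with a Prescribed Number of Tones

Claude

*Autonomous unpublished manuscript*

## Abstract

Reset controllers are tuned with describing functions that no causal linear filter can match. These functions describe one sinusoid at a time, whereas a motion system receives several at once. This paper shows that the first-harmonic benefit of reset control is compatible with superposition of any prescribed number of tones, to any prescribed accuracy. Three results are proved. (1) For every continuous frequency response, causal or not, and every $N$ and $\varepsilon$, a finite network of first-order lags and reset elements with one shaping filter reproduces that response on all $N$-tone inputs. The steady-state error is at most $\varepsilon$ times the total input amplitude, whatever the frequencies, amplitudes and phases. (2) When such a network is driven and triggered by an observer residual, it realizes any continuous, nonsingular loop shape for a strictly proper rational plant in the same sense, with input-to-state stability. The waterbed effect then disappears for $N$-tone inputs. (3) Within a standard quadratically stable class, controllers with lead or lag triggers retain at least half of the best linear approximation error already on two tones, and no single controller improves on that error for all $N$. The constructions use many reset states, and no bound on their order is given.

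## 1. Introduction

Linear feedback design is constrained by Bode's gain–phase relation and by the waterbed effect [2]. Reset control, which began with the Clegg integrator [3], aims to relax these constraints while keeping the methods of loop shaping. It can meet transient specifications that linear control cannot [4]. Its describing function [5] can also show phase lead at nearly constant gain, as in the Constant-in-gain Lead-in-phase (CgLp) element, which is built from a First-Order Reset Element (FORE) [6].

Frequency-domain analysis of these systems is based on single sinusoids. Higher-Order Sinusoidal Input Describing Functions (HOSIDFs) [7] have been derived for open and closed reset loops [8, 9]. Zhang and HosseinNia [1] extended them to a structure with one reset state, linear compensators, and a shaping filter that generates the trigger. Shaping filters and pre- and post-filters are now used to reduce higher-order harmonics [10–14].

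One purpose of this reduction is stated in the discussion of [1]. It is suggested there that, with negligible higher-order harmonics, a designer could keep the benefit of the first harmonic and apply superposition to a loop with several inputs. However, HOSIDFs do not describe how tones interact through the reset instants. The multi-sine prediction in [15] assumes that one tone determines these instants, and the multi-frequency response in [16] is a tool for analysis rather than synthesis.

It is not evident that the two goals are compatible. Over all finite-energy inputs, nonlinear controllers do not improve on optimal linear weighted sensitivity [17]. Adaptive controllers can reject sinusoids of unknown frequency [18], but they use multipliers and parameter estimates. A zero-crossing reset controller is linear once its reset instants are given, and these instants do not determine the input. For example, $(1+\rho\cos\nu t)\sin\omega t$ has the same zeros for all $\nu$ and all $|\rho|<1$.

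This study makes the following contributions.

- First, it proves that a multi-state reset controller with one shaping filter can realize any continuous frequency response on all $N$-tone inputs, to any accuracy relative to the total amplitude. The controller depends on $N$ and on the accuracy. No frequency separation, bandwidth limit or dominant tone is assumed.
- Second, it proves the closed-loop counterpart for simultaneous references, disturbances and noise. The plant may be unstable and non-minimum-phase. The trigger is computed from an observer residual, so it uses the control input as well as the error.
- Third, it proves two lower bounds for quadratically stable reset controllers. They show that a trigger with a large mid-frequency peak is necessary, and that the controller must depend on $N$, unless linear filters can already approximate the target.

Section 2 defines the setting, and Sections 3–5 state the three results. Section 6 gives examples and discusses the restrictions. Section 7 concludes. The proofs of the theorems are in the appendices.

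## 2. Preliminaries

### 2.1. A Reset Controller with a Shaping Filter

Let $RH_\infty$ denote the stable, proper, real-rational transfer functions. A reset controller with scalar input $v$, scalar output $m$ and shaping filter $\mathcal C_s\in RH_\infty$ is given by

$$
\begin{cases}
\dot x=A_Rx+B_Rv, & t\notin J,\\
x(t^+)=A_\rho x(t), & t\in J,\\
m=C_Rx+D_Rv,
\end{cases}
\qquad z_s=\mathcal C_sv,\quad J=\{t:z_s(t)=0\}. \tag{1}
$$

The matrix $A_\rho$ is diagonal. Its entries are $\gamma\in(-1,1)$ for the reset states and $1$ for the other states. If $z_s\equiv0$, the reset states are held at zero. Stable series and parallel compensators, as in [1], are included as non-reset states. In that case $\mathcal C_s$ denotes the whole path from $v$ to the trigger.

The base-linear controller is $\mathcal C_l(s)=C_R(sI-A_R)^{-1}B_R+D_R$. The transfer function obtained by deleting all reset states is denoted by $\mathcal C_\infty$.

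**Definition 1.** A *FORE network* is a system (1) in which $\gamma=0$, the matrix $A_R$ is lower triangular with negative diagonal, $A_\rho B_R=B_R$, and $C_RA_\rho=C_R$.

Such a network is a loop-free connection of first-order lags and FOREs with a common trigger. It has a unique solution for every closed set $J$, even if resets accumulate. The states are computed one after another, and each reset state at time $t$ is integrated from zero at the last instant of $J$ not later than $t$, if there is one.

### 2.2. Stability Condition

**Assumption 1.** There is a matrix $\Sigma>0$, block diagonal with respect to the reset and non-reset states, such that $A_R^\top\Sigma+\Sigma A_R<0$.

The function $x^\top\Sigma x$ does not increase at resets. Hence there are $c,\lambda>0$, independent of $J$, such that

$$
|x(t)|\le ce^{-\lambda(t-t_0)}|x(t_0)|+c\int_{t_0}^te^{-\lambda(t-s)}|v(s)|\,ds. \tag{2}
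$$

Both $A_R$ and its non-reset block are Hurwitz.

Assumption 1 holds for a FORE with stable series and parallel compensators. It also holds for every FORE network, with $\Sigma=\operatorname{diag}(\eta,\eta^2,\dots)$ and $\eta>0$ small. For FORE networks, (2) is valid for every closed $J$, as is seen by bounding the states successively.

For a bounded input on $\mathbb R$, the *steady state* consists of the bounded response of $\mathcal C_s$ and the corresponding unique bounded solution of (1).

### 2.3. Multi-Sine Inputs and the Superposition Error

A *multi-sine* is a signal

$$
v(t)=\operatorname{Re}\sum_kV_ke^{j\omega_kt},\qquad \|v\|:=\sum_k|V_k|<\infty,
$$

with distinct $\omega_k\ge0$, and with $V_k$ real if $\omega_k=0$. It is an *$N$-tone* signal if it has at most $N$ terms. A constant counts as a tone.

For a nonempty open interval $I\subset(0,\infty)$, let $\mathcal V_N(I)$ be the set of multi-sines with at most $N$ frequencies in $I$. This set contains all $N$-tone signals.

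A *target response* is a continuous function $M:[0,\infty]\to\mathbb C$ with $M(0)$ and $M(\infty)$ real. It is extended by $M(-\omega)=\overline{M(\omega)}$. No relation between its gain and phase is imposed. The output predicted by superposition is

$$
M[v](t)=\operatorname{Re}\sum_kM(\omega_k)V_ke^{j\omega_kt}.
$$

The *$N$-tone superposition error* of (1) relative to $M$ is

$$
\delta_N=\sup\Big\{\sup_t|m(t)-M[v](t)| : v\text{ is }N\text{-tone},\ \|v\|\le1\Big\},
$$

where $m$ is the steady-state output. For a linear controller $H\in RH_\infty$, this equals $\sup_\omega|M(\omega)-H(j\omega)|$ for every $N$. The best linear error is therefore

$$
\Delta(M)=\inf_{H\in RH_\infty}\sup_\omega|M(\omega)-H(j\omega)|.
$$

It measures how far $M$ lies beyond the reach of stable linear filters.

## 3. Main Result 1: Superposition in Open-Loop Reset Control Systems

**Theorem 1.** Let $M$ be a target response, $N\ge1$, $\varepsilon>0$, and $I\subset(0,\infty)$ a nonempty open interval. There exist a FORE network, a shaping filter $\mathcal C_s\in RH_\infty$ without imaginary-axis zeros, and a constant $g$ with the following properties.

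(i) For every $v\in\mathcal V_N(I)$, the steady-state output satisfies

$$
|m(t)-M[v](t)|\le\varepsilon\|v\|\quad\text{for all }t.
$$

In particular, $\delta_N\le\varepsilon$.

(ii) For every $v\in\mathcal V_N(I)$, every bounded continuous $w$, and all initial states, the response to $v+w$ satisfies

$$
\limsup_{t\to\infty}|m(t)-M[v](t)|\le\varepsilon\|v\|+g\limsup_{t\to\infty}|w(t)|.
$$

(iii) For $v=\sin\omega t$ with any $\omega>0$, the steady state is periodic and has exactly two resets per period. If $w(t)\to0$, the output converges to the steady-state output from every initial state.

*Proof.* See Appendix A. ∎

The construction works as follows. A causal linear filter can approximate $M$ everywhere except on one narrow band, where its gain may be very large. Take $N+1$ such filters with disjoint exceptional bands. An $N$-tone input leaves at least one of these bands empty, so at least one filter gives the correct output. For suitably placed bands, the zero crossings of one filtered signal reveal a band that is safe to use, even though they do not determine the input. A FORE network can then weight the filters according to its own past reset instants.

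**Corollary 1.** The HOSIDFs $\mathcal C_r^n$ of the controller in Theorem 1 satisfy

$$
|\mathcal C_r^1(\omega)-M(\omega)|^2+\sum_{n\ge2}|\mathcal C_r^n(\omega)|^2\le2\varepsilon^2\qquad(\omega>0).
$$

If $v_1$ and $v_2$ together have at most $N$ frequencies in $I$, the steady-state outputs satisfy

$$
|m_{v_1+v_2}-m_{v_1}-m_{v_2}|\le2\varepsilon(\|v_1\|+\|v_2\|).
$$

*Proof.* The first bound follows from (i) and Parseval's identity. The second follows from (i) and the linearity of $M[\cdot]$. ∎

**Remark 1.** The input may have infinitely many tones outside $I$. If $I$ has length $2\pi/T$, a signal of period at most $T$ has at most one harmonic in $I$. Theorem 1 therefore covers all sums of $N$ periodic signals with unknown periods up to $T$ and absolutely convergent Fourier series.

## 4. Main Result 2: Superposition in Closed-Loop Reset Control Systems

Let $\mathcal P$ be a strictly proper, single-input single-output rational plant with minimal realization $(A_p,B_p,C_p)$. With reference $r$, disturbance $d$ and measurement noise $n+w$, the plant and error equations are

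$$
\dot x_p=A_px_p+B_p(u+d),\qquad e=r-C_px_p-n-w.
$$

Choose $F_o$ and $F_c$ so that $A_p+F_oC_p$ and $A_p+B_pF_c$ have the same Hurwitz characteristic polynomial $\chi$. The controller is

$$
\dot{\hat x}=A_p\hat x+B_pu+F_ov,\qquad v=e+C_p\hat x,\qquad u=F_c\hat x+m, \tag{3}
$$

where $m$ is generated from the residual $v$ by (1). This is the observer form of the Youla parametrization [19], with a reset system as the parameter. A similar arrangement is used for switching in [20].

Put $\mathcal A=\det(sI-A_p)/\chi$ and $\mathcal B=\mathcal A\mathcal P$. A desired controller response $\mathcal C^*$ is called *nonsingular* if it is a target response and

$$
\mathcal A(j\omega)+\mathcal B(j\omega)\mathcal C^*(\omega)\ne0\quad\text{for all }\omega\ge0.
$$

For a plant without imaginary-axis poles, this means only that $\mathcal P\mathcal C^*$ avoids $-1$. Neither causality nor an encirclement condition is required. The desired sensitivity is $\mathcal S^*=1/(1+\mathcal P\mathcal C^*)$.

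**Theorem 2.** Let $\mathcal C^*$ be nonsingular, and let $N$, $\varepsilon$ and $I$ be as in Theorem 1. There exist a FORE network, a shaping filter and constants $c,\lambda,g>0$ for which the loop closed by (3) has the following properties.

(i) For all continuous inputs the solution exists and is unique. The full state $X$ satisfies

$$
|X(t)|\le ce^{-\lambda t}|X(0)|+c\sup_{[0,t]}(|r|+|d|+|n+w|).
$$

(ii) Let $r,d,n$ be multi-sines that together have at most $N$ frequencies in $I$, and let $w$ be bounded and continuous. Define

$$
e^*=\mathcal S^*[r-n]-(\mathcal P\mathcal S^*)[d],\qquad u^*=\mathcal C^*[e^*].
$$

From every initial state,

$$
\limsup_{t\to\infty}\big(|e-e^*|+|u-u^*|\big)\le\varepsilon(\|r\|+\|d\|+\|n\|)+g\limsup_{t\to\infty}|w|. \tag{4}
$$

(iii) Let $r=\sin\omega t$ be the only input, where $\omega>0$ and $j\omega$ is not a pole of $\mathcal P$. The steady-state trigger is a pure sinusoid, and there are two resets per period. From every initial state, $e$ converges to the same periodic signal, and the sensitivity HOSIDFs satisfy

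$$
|\mathcal S_1(\omega)-\mathcal S^*(\omega)|^2+\sum_{k\ge2}|\mathcal S_k(\omega)|^2\le2\varepsilon^2.
$$

*Proof.* See Appendix B. ∎

A sinusoidal trigger is an approximation in [1, 8]. In this structure it holds exactly.

**Corollary 2.** Suppose that $\mathcal P$ has no poles or zeros on the imaginary axis. Let $\omega_b>0$, $N\ge1$ and $0<\varepsilon<1$. There is a controller (3) satisfying Theorem 2(i) such that, for every $N$-tone reference acting alone,

$$
\limsup_{t\to\infty}|e(t)|\le\varepsilon\|r_{\rm lo}\|+(1+\varepsilon)\|r_{\rm hi}\|. \tag{5}
$$

Here $r_{\rm lo}$ contains the tones in $[0,\omega_b]$, and $r_{\rm hi}=r-r_{\rm lo}$.

*Proof.* Choose a continuous $\mathcal S^*$ with values in $[\varepsilon/2,1]$, equal to $\varepsilon/2$ on $[0,\omega_b]$ and to $1$ on $[2\omega_b,\infty]$. Apply Theorem 2 to $\mathcal C^*=(1/\mathcal S^*-1)/\mathcal P$ with tolerance $\varepsilon/2$. ∎

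**Remark 2.** A sufficiently small model error is tolerated. Suppose that a stable, strictly proper perturbation is added to $\mathcal P$, and that its impulse response has $L^1$ norm $\eta$. Its output acts as $w$. For small $\eta$, (i) and the small-gain argument give $\limsup|w|\le c'\eta(\|r\|+\|d\|+\|n\|)$ along every solution on $[0,\infty)$. The tolerance in (4) then becomes $\varepsilon+gc'\eta$.

## 5. Main Result 3: Limits of Superposition in Reset Control Systems

Define the peak ratio of the shaping filter by

$$
K_s=\frac{\sup_\omega|\mathcal C_s(j\omega)|}{\max\{|\mathcal C_s(0)|,|\mathcal C_s(\infty)|\}},
$$

with $K_s=\infty$ if the denominator vanishes. An unshaped trigger has $K_s=1$, as does every lead or lag filter with monotone gain.

**Theorem 3.** Let (1) satisfy Assumption 1, with any number of reset states, and let $M$ be any target response.

(i) If $\mathcal C_s(0)\ne0$, then for all $\omega$,

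$$
|M(\omega)-\mathcal C_l(j\omega)|\le\delta_2\left(1+\frac{|\mathcal C_s(j\omega)|}{|\mathcal C_s(0)|}\right). \tag{6}
$$

If $\mathcal C_s(\infty)\ne0$, the same holds with $\mathcal C_\infty$ and $\mathcal C_s(\infty)$ in place of $\mathcal C_l$ and $\mathcal C_s(0)$. Consequently,

$$
\delta_2\ge\frac{\Delta(M)}{1+K_s}. \tag{7}
$$

(ii) For every shaping filter, $\sup_N\delta_N\ge\Delta(M)$.

*Proof.* See Appendix C. ∎

Part (ii) is a multi-sine version of the causality argument in [17]. Together with Theorem 1, it gives

$$
\sup_N\ \inf_{\text{controllers}}\delta_N=0,\qquad
\inf_{\text{controllers}}\ \sup_N\delta_N=\Delta(M),
$$

where the infima are over all controllers (1) satisfying Assumption 1, including the linear ones.

**Remark 3.** The bound (7) does not involve the higher-order harmonics. If $M$ is the controller's own describing function, then no reduction of harmonics that preserves $M$ and $K_s$ can bring $\delta_2$ below this bound. Achieving $\delta_2\le\varepsilon$ requires $K_s\ge\Delta(M)/\varepsilon-1$.

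## 6. Case Study: Phase Lead and the Waterbed Effect

### 6.1. Two Analytical Examples

Consider first a CgLp element with $\gamma=0$ and $\mathcal C_s=1$. It consists of the FORE $\omega_r/(s+\omega_r)$ followed by the lead filter $(1+s/\omega_r)/(1+s/\omega_f)$. Thus $\mathcal C_l=1/(1+s/\omega_f)$. By [5, 8], its describing function is

$$
M(\omega)=(1+j\Theta(\omega))\,\mathcal C_l(j\omega),\qquad
\Theta(\omega)=\frac2\pi\,\frac{\omega^2\,(1+e^{-\pi\omega_r/\omega})}{\omega^2+\omega_r^2}.
$$

Take $\omega_f=100\,\omega_r$. Evaluating (6) at $\omega=15\,\omega_r$ gives $\delta_2>0.56$. For some two-tone input, superposition therefore mispredicts the output by more than half of the total input amplitude. In contrast, Theorem 1 provides a reset controller for the same $M$ with $\delta_{100}\le0.01$.

Next consider $\mathcal P=(1-s)/(1+s)^2$. Every stabilizing linear controller has $\mathcal S(1)=1$. The Poisson inequality at $s=1$ gives weight $1/2$ to the band $|\omega|\le1$ [2]. Hence $|\mathcal S|\le0.01$ on this band forces a sensitivity peak of at least $100$.

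Corollary 2 provides a reset controller with the bound $0.01$ inside the band and $1.01$ outside it. These bounds hold simultaneously, in the sense of (5), for every reference with at most 100 tones.

### 6.2. Discussions

The constructions differ from the structure in [1] in two respects. They use many reset states, and the closed-loop trigger is derived from the residual instead of from $e$ alone. Theorem 3 rules out lead and lag triggers in open loop. This paper does not decide whether Theorem 1 holds with one reset state and a band-pass trigger, or whether Theorem 2 holds with a trigger derived from $e$ alone.

Theorems 1 and 2 are existence results. The order of the network and the gain $g$ are not estimated and may be very large. The tolerable broadband noise and model error may therefore be very small. Moreover, the accuracy is relative to the total amplitude, so the bounds give no useful relative accuracy for a tone weaker than $\varepsilon\|v\|$.

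The results also affect how reset controllers should be tested. A constant plus a sinusoid, or a fast tone plus a sinusoid, exposes the error (7). On the other hand, no test at fixed accuracy with a bounded number of tones can establish that a reset controller of unknown order is close to a causal linear system.

## 7. Conclusion

With enough reset states and a suitable shaping filter, a reset controller can have any continuous frequency response and obey superposition for a prescribed number of tones, both to a prescribed accuracy. With an observer-based trigger, it removes the waterbed effect on these inputs while preserving input-to-state stability. For targets beyond the reach of linear filters and controllers satisfying Assumption 1, both the peaked shaping filter and the bound on the number of tones are necessary. The smallest possible order and noise gain remain to be determined.

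## References

[1] X. Zhang and S. H. HosseinNia. Higher-order sinusoidal input describing functions for open-loop and closed-loop reset control with application to mechatronics systems. arXiv:2412.13086, 2024.

[2] J. S. Freudenberg and D. P. Looze. Right half plane poles and zeros and design tradeoffs in feedback systems. *IEEE Trans. Autom. Control*, 30:555–565, 1985.

[3] J. C. Clegg. A nonlinear integrator for servomechanisms. *Trans. AIEE, Part II*, 77:41–42, 1958.

[4] O. Beker, C. V. Hollot and Y. Chait. Plant with integrator: an example of reset control overcoming limitations of linear feedback. *IEEE Trans. Autom. Control*, 46:1797–1799, 2001.

[5] Y. Guo, Y. Wang and L. Xie. Frequency-domain properties of reset systems with application in hard-disk-drive systems. *IEEE Trans. Control Syst. Technol.*, 17:1446–1453, 2009.

[6] N. Saikumar, R. K. Sinha and S. H. HosseinNia. "Constant in gain lead in phase" element: application in precision motion control. *IEEE/ASME Trans. Mechatronics*, 24:1176–1185, 2019.

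[7] P. W. J. M. Nuij, O. H. Bosgra and M. Steinbuch. Higher-order sinusoidal input describing functions for the analysis of non-linear systems with harmonic responses. *Mech. Syst. Signal Process.*, 20:1883–1904, 2006.

[8] N. Saikumar, K. Heinen and S. H. HosseinNia. Loop-shaping for reset control systems. *Control Eng. Pract.*, 111:104808, 2021.

[9] A. A. Dastjerdi et al. Closed-loop frequency analysis of reset control systems. arXiv:2001.10487, 2020.

[10] N. Karbasizadeh, A. A. Dastjerdi, N. Saikumar and S. H. HosseinNia. Band-passing nonlinearity in reset elements. arXiv:2009.06091, 2020.

[11] N. Karbasizadeh and S. H. HosseinNia. Continuous reset element: transient and steady-state analysis for precision motion systems. *Control Eng. Pract.*, 126:105232, 2022.

[12] X. Zhang and S. H. HosseinNia. Enhancing the reliability of closed-loop describing function analysis for reset control applied to precision motion systems. arXiv:2412.00502, 2024.

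[13] S. A. Hosseini, D. Kostić and S. H. HosseinNia. Robust performance analysis and nonlinearity shaping for closed-loop reset control systems. arXiv:2509.02143, 2025.

[14] A. Natu, X. Hu and H. HosseinNia. Integrating active damping with shaping-filtered reset tracking control for piezo-actuated nanopositioning. arXiv:2602.10724, 2026.

[15] R. N. Buitenhuis, N. Saikumar and S. H. HosseinNia. Frequency-domain modelling of reset control systems using an impulsive description. arXiv:2009.13341, 2020.

[16] A. Moreschini and M. Scandella. Frequency response of nonlinear systems: notions, analysis, and graphical representation. arXiv:2604.13842, 2026.

[17] P. P. Khargonekar and K. Poolla. Uniformly optimal control of linear time-invariant plants: nonlinear time-varying controllers. *Syst. Control Lett.*, 6:303–308, 1986.

[18] M. Bodson and S. C. Douglas. Adaptive algorithms for the rejection of sinusoidal disturbances with unknown frequency. *Automatica*, 33:2213–2221, 1997.

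[19] K. Zhou, J. C. Doyle and K. Glover. *Robust and Optimal Control*. Prentice Hall, 1996.

[20] J. P. Hespanha and A. S. Morse. Switching between stabilizing controllers. *Automatica*, 38:1905–1917, 2002.

[21] L. Baratchart, J. Leblond and J. R. Partington. Hardy approximation to $L^\infty$ functions on subsets of the circle. *Constr. Approx.*, 12:423–435, 1996.

[22] B. F. Logan. Information in the zero crossings of bandpass signals. *Bell Syst. Tech. J.*, 56:487–510, 1977.

[23] H. J. Sussmann. Semigroup representations, bilinear approximation of input-output maps, and generalized inputs. In *Mathematical Systems Theory*, Springer, 1976.

[24] S. Boyd and L. O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Trans. Circuits Syst.*, 32:1150–1161, 1985.

## Appendix A. The Proof of Theorem 1

Write $\hat f(\omega)=\int f(\tau)e^{-j\omega\tau}d\tau$, so that $f*v=\hat f[v]$ for real $f\in L^1$. Put $\eta=\varepsilon/4$. Choose a smooth, compactly supported, conjugate-symmetric function $M_0$ with

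$$
|M-M(\infty)-M_0|\le\eta. \tag{A.1}
$$

Then $M_0=\hat f_0$ for a real Schwartz function $f_0$.

**Step 1: Approximate the Target Outside One Band.**

The following lemma is a form of the classical density of Hardy functions on proper subsets of the boundary; see [21].

**Lemma 1.** Let $W>0$, and let $I'\subset(0,\infty)$ be a nonempty open interval. There is a real continuous function $q$, with compact support in $(W,\infty)$, such that $|\hat q(\omega)-M_0(\omega)|\le\eta$ whenever $|\omega|\notin I'$.

*Proof.* Let $E=\{\omega:|\omega|\notin I'\}$, and first allow complex $q$. Suppose that a finite measure $\mu$ on $E$ annihilates every such $\hat q$. Then

$$
\varphi(\tau)=\int e^{-j\omega(\tau+W)}d\mu(\omega)
$$

vanishes for $\tau>0$. The function

$$
\Phi(s)=\int\frac{e^{-j\omega W}}{s+j\omega}\,d\mu(\omega)
$$

is analytic on the connected set $\mathbb C\setminus jE$. For $\operatorname{Re}s>0$ it equals $\int_0^\infty e^{-s\tau}\varphi(\tau)d\tau=0$, so $\Phi\equiv0$. For $\operatorname{Re}s<0$ it equals $-\int_{-\infty}^0e^{-s\tau}\varphi(\tau)d\tau$. Thus $\varphi\equiv0$ and $\mu=0$.

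By the Hahn–Banach theorem, the functions $\hat q$ are dense in $C_0(E)$. Replacing $q$ by its real part preserves the error bound, since $M_0$ is conjugate-symmetric. ∎

**Step 2: Locate an Empty Band from Zero Crossings.**

For compact $S\subset\mathbb R$, let $\mathcal F(n,S)$ be the set of complex functions satisfying

$$
\prod_{k=1}^n\Big(\frac d{dt}-j\omega_k\Big)f=0
$$

for some $\omega_1,\dots,\omega_n\in S$. Repeated frequencies are allowed, and $\mathcal F(0,S)=\{0\}$. If $f\in\mathcal F(n,S)$ and $h\in\mathcal F(n',S')$, then

$$
f+h\in\mathcal F(n+n',S\cup S'),\qquad f\bar h\in\mathcal F(nn',S-S').
$$

Put $|f|_*=\max_{[-1,0]}|f|$. The following facts hold with constants that depend only on the orders and frequency sets.

**(F1)** Every sequence in $\mathcal F(n,S)$ with bounded $|\cdot|_*$ has a subsequence along which the frequencies converge and the functions converge locally uniformly, with all derivatives, to a solution of the limiting equation.

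Indeed, $f$ depends continuously on the frequencies and on the initial vector $(f(0),\dots,f^{(n-1)}(0))$. The quantity $|f|_*$ is positive and continuous on the compact parameter set where this vector has unit norm. Hence $|f|_*$ is uniformly equivalent to the norm of the initial vector.

**(F2)** $|f(t)|\le c(1+|t|)^{n-1}|f|_*$ for all real $t$.

To see this, put $f^{[0]}=f$ and $f^{[k]}=(d/dt-j\omega_k)f^{[k-1]}$. Since $\omega_k$ is real,

$$
|f^{[k-1]}(t)|\le|f^{[k-1]}(0)|+\Big|\int_0^t|f^{[k]}(s)|\,ds\Big|.
$$

Iterate from $f^{[n]}=0$, and bound the initial values by (F1).

**(F3)** $|f|_*|h|_*\le c|f\bar h|_*$. If $S\cap S'=\emptyset$, then also $|f|_*\le c|f+h|_*$.

Both bounds follow from (F1) by normalization. A product of nonzero analytic functions cannot vanish on an interval, and nonzero exponential polynomials with disjoint frequencies cannot cancel.

Given disjoint compact intervals $I_0,\dots,I_N$, let $\mathcal Z$ be the set of functions

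$$
\zeta=\zeta_0+\dots+\zeta_N,\qquad \zeta_i\in\mathcal F(n_i,I_i),\qquad \sum_in_i\le N.
$$

The components $\zeta_i$ are unique, and at least one is zero. Put $\ell=2N^2$. Given $W$ and $\sigma$, call a set $T\subset[-W+1,-1]$ *admissible* if it consists of $\ell$ points at mutual distances at least $\sigma$.

**Lemma 2.** There exist disjoint compact intervals $I_0,\dots,I_N\subset I$ of positive length, and constants $W,\sigma,c_0>0$, with the following properties.

(a) Let $\zeta\in\mathcal Z$, and let $z$ be real and continuous with $|z-\operatorname{Re}\zeta|\le\kappa$ on $[-W,0]$. If $\max_i|\zeta_i|_*>c_0\kappa$, then the zeros of $z$ contain an admissible set.

(b) For every admissible $T$ there is an index $i$ such that

$$
|\zeta_i|_*\le c_0\max_T|\operatorname{Re}\zeta|\qquad\text{for all }\zeta\in\mathcal Z.
$$

*Proof.* Fix $a\in I$. We claim that there are $W,\alpha,\beta>0$ such that every $f\in\mathcal F(N,[a,a+\beta])$ with $|f|_*=1$ has $\ell+1$ points in $[-W+1,-1]$ at which $\operatorname{Re}f$ alternates in sign and has modulus at least $\alpha$.

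Otherwise, take a counterexample for $W=k$ and $\alpha=\beta=1/k$, for each $k$. By (F1), a subsequence converges to $e^{jat}Q(t)$, where $Q$ is a nonzero polynomial. Since $a>0$, its real part changes sign infinitely often as $t\to-\infty$. Any $\ell+1$ points of strict alternation in $(-\infty,-1]$ then serve for all large $k$ in the subsequence, which is a contradiction.

By (F1), these functions satisfy $|f'|\le c_1$ on $[-W,0]$. If $|z-\operatorname{Re}f|\le\alpha/2$, then $z$ has a zero between any two consecutive alternation points. This zero is at distance at least $\alpha/(2c_1)$ from both. Hence the zeros of $z$ contain an admissible set with $\sigma=\alpha/c_1$. These conclusions remain true when $\beta$ is decreased.

Decrease $\beta$ so that $[a,a+\beta]\subset I$ and, for some $c_2$,

$$
|h|_*\le c_2\max_T|h|\quad\text{for all }h\in\mathcal F(\ell,[-\beta,\beta])\text{ and all admissible }T. \tag{A.2}
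$$

This is possible. Otherwise, letting $\beta\to0$ and applying (F1) would give a nonzero polynomial of degree less than $\ell$ with $\ell$ distinct zeros.

Let $I_i\subset[a,a+\beta]$ be a short interval centred at $a+\beta2^{i-N-1}$. The differences $2^i-2^l$ for ordered pairs $i\ne l$ are distinct and nonzero. We can therefore arrange that

$$
(I_i-I_l)\cap(I_{i'}-I_{l'})=\emptyset\quad\text{if }i\ne l\text{ and }(i',l')\ne(i,l). \tag{A.3}
$$

By (F3), $\max_i|\zeta_i|_*\le c_3|\zeta|_*$ on $\mathcal Z$. Applying the first part of the proof to $\zeta/|\zeta|_*$ gives (a) for every $c_0\ge2c_3/\alpha$.

For (b), the set $\{\zeta\in\mathcal Z:|\zeta|_*=1\}$ is compact by (F1) and the preceding bound. Let $\xi$ minimize $\max_T|\operatorname{Re}\xi|$ on this set. Choose $i$ with $\xi_i=0$ and $l$ with $|\xi_l|_*\ge1/N$. Then $l\neq i$.

Take any $\zeta\in\mathcal Z$ with $|\zeta|_*=1$, and put $\kappa=\max_T|\operatorname{Re}\zeta|$. By minimality, $|\operatorname{Re}\xi|\le\kappa$ on $T$. Following the device in Logan's uniqueness theorem [22], form the low-pass function

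$$
h=\zeta\bar\xi-\xi\bar\zeta=2j(\operatorname{Im}\zeta\operatorname{Re}\xi-\operatorname{Re}\zeta\operatorname{Im}\xi)\in\mathcal F(\ell,[-\beta,\beta]).
$$

Below, $c$ denotes constants independent of $T$, $\zeta$ and $\xi$. By (F2), $|h|\le c\kappa$ on $T$. Hence $|h|_*\le c\kappa$ by (A.2). Now expand

$$
h=\sum_{i',l'}\big(\zeta_{i'}\bar\xi_{l'}-\xi_{i'}\bar\zeta_{l'}\big).
$$

Since $\xi_i=0$, the $(i,l)$ term is $\zeta_i\bar\xi_l$. By (A.3), its frequency set is disjoint from that of all remaining terms. The second part of (F3) gives $|\zeta_i\bar\xi_l|_*\le c\kappa$. The first part then gives $|\zeta_i|_*\le c\kappa$. Scaling, and enlarging $c_0$ if necessary, proves (b). ∎

**Step 3: Construct Weights That Depend Only on the Reset Instants.**

Let $\mathcal R$ be the space of compact sets $R\subset[0,\infty)$ containing $0$, with the Hausdorff metric. Put $\tau(R)=\max R$. The sublevel sets of $\tau$ are compact, so $\mathcal R$ is locally compact. Let $\mathcal R_W=\{R:\tau(R)=W\}$.

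For a closed set $J$, record the recent resets by

$$
R_J(t,\tau)=\{0,\tau\}\cup\{\theta\in[0,\tau]:t-\theta\in J\}.
$$

Call $(\zeta,z)$ a *$\kappa$-pair* if:

- $\zeta(t)=\sum_{k=1}^NZ_ke^{j\omega_kt}$, with $\omega_k\in\bigcup_iI_i$ and $\sum_k|Z_k|\le1$;
- $z$ is real and continuous, with $|z-\operatorname{Re}\zeta|\le\kappa$ on $[-W,0]$.

Its *record* is $R_J(0,W)$, where $J$ is the zero set of $z$.

**Lemma 3.** For every $\kappa>0$ there are continuous functions $p_0,\dots,p_N:\mathcal R_W\to[0,1]$ with sum one such that every $\kappa$-pair with record $R$ satisfies

$$
p_i(R)>0\quad\Longrightarrow\quad|\zeta_i|_*\le2c_0\kappa.
$$

*Proof.* Let $F_i$ be the closure of the set of records of $\kappa$-pairs with $|\zeta_i|_*>2c_0\kappa$.

Suppose that $F_0,\dots,F_N$ have a common point. Then there are $\kappa$-pairs $(\zeta^i,z^i)$ with $|\zeta^i_i|_*>2c_0\kappa$ whose records are pairwise within distance

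$$
\varrho=\min\{1/2,\ \kappa/(a+\beta)\}.
$$

By Lemma 2(a), the zeros of $z^0$ contain an admissible set $T$. Let $i$ be the index given by Lemma 2(b).

Every point of $T$ is at distance at least one from the ends of the window. It is therefore within $\varrho$ of an actual zero of $z^i$. Since $|d\zeta^i/dt|\le a+\beta$, it follows that $|\operatorname{Re}\zeta^i|\le2\kappa$ on $T$. Lemma 2(b) gives $|\zeta^i_i|_*\le2c_0\kappa$, a contradiction.

Thus $\bigcap_iF_i=\emptyset$, and we may take

$$
p_i(R)=\frac{\operatorname{dist}(R,F_i)}{\sum_l\operatorname{dist}(R,F_l)},
$$

with the distance to the empty set defined as one. ∎

**Step 4: Realize Reset-Dependent Kernels by FORE Networks.**

Tensor products and the Stone–Weierstrass theorem are used here as in the approximation theory of bilinear and fading-memory systems [23, 24].

**Lemma 4.** (a) Every FORE network has a continuous kernel $k:\mathcal R\to\mathbb R$, with $|k(R)|\le ce^{-\lambda\tau(R)}$, such that its response from zero state at time $t_0$ is

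$$
m(t)=D_Rv(t)+\int_0^{t-t_0}k(R_J(t,\tau))\,v(t-\tau)\,d\tau \tag{A.4}
$$

for every closed $J$. The steady state corresponds to $t_0=-\infty$.

(b) Let $k^*:\mathcal R\to\mathbb R$ be continuous and vanish for large $\tau(R)$. Then some FORE network satisfies $|k(R)-k^*(R)|\le\eta e^{-\tau(R)}$ on $\mathcal R$.

*Proof.* (a) Run the network with zero input from the state $B_R$ at time $-\tau(R)$, with resets on $-R$. Define $k(R)=C_Rx(0)$. Resets at the two endpoints have no effect, because $A_\rho B_R=B_R$ and $C_RA_\rho=C_R$. For fixed $J$ the network is linear, and (A.4) follows by applying Fubini's theorem to the successive states. The decay follows from (2).

For continuity, let $R_n\to R$. The case $\tau(R)=0$ is immediate. Otherwise, take $t\in(-\tau(R),0)$. The last point of $-R_n$ not later than $t$ converges to the corresponding point of $-R$, unless $t$ is the right endpoint of a gap of $-R$. There are only countably many such endpoints.

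Induction over the states and dominated convergence now show that the reset states converge almost everywhere, and that the non-reset states converge everywhere on $(-\tau(R),0]$. The output uses only non-reset states, so $k(R_n)\to k(R)$.

(b) Parallel connection gives linear combinations of kernels. If $R$ is finite, with successive gaps $\theta_1,\dots,\theta_n$, then

$$
k(R)=C_Re^{A_R\theta_1}A_\rho e^{A_R\theta_2}\cdots A_\rho e^{A_R\theta_n}B_R.
$$

Given two FORE networks, the matrices

$$
A_R\otimes I+I\otimes A_R',\qquad B_R\otimes B_R',\qquad C_R\otimes C_R',\qquad A_\rho\otimes A_\rho'
$$

define another FORE network. Its kernel is $kk'$ on finite sets. Finite sets are dense, so this holds on all of $\mathcal R$. The kernels therefore form a subalgebra of $C_0(\mathcal R)$.

A first-order lag has the kernel $e^{-\tau(R)}$, which never vanishes and determines $\tau(R)$. For $n=0,1,\dots$, consider

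$$
\dot x_1=-x_1+v,\qquad \dot x_2=-x_2+x_1,\qquad \dot x_3=-(n+1)x_3+x_2,\qquad m=x_3,
$$

where only $x_2$ is reset. Its kernel is

$$
e^{-\tau(R)}\int_0^{\tau(R)}e^{-n\theta}a_R(\theta)\,d\theta,\qquad
a_R(\theta)=\min\{\rho\in R:\rho\ge\theta\}-\theta.
$$

These moments determine $a_R$ almost everywhere. The function $a_R$ is left-continuous on $(0,\tau(R)]$, and its zeros there are exactly $R\setminus\{0\}$. Hence the kernels separate the points of $\mathcal R$.

By the Stone–Weierstrass theorem, the kernels are dense in $C_0(\mathcal R)$. Approximate $e^{\tau(R)}k^*(R)$ within $\eta$ by a kernel, and multiply by the kernel $e^{-\tau(R)}$. ∎

**Step 5: Choose the Shaping Filter and the Network.**

The bands and the constants $W,c_0$ are fixed by Lemma 2. Choose nonempty open intervals $I_i'$ whose closures lie in the interiors of the $I_i$. Choose smooth even functions $\psi_i:\mathbb R\to[0,1]$ that equal one on $\pm I_i'$ and vanish outside $\pm I_i$. Then $\psi=\sum_i\psi_i=\hat h$ for a real Schwartz function $h$.

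Let $q_i$ be given by Lemma 1 for $W$ and $I_i'$, and put

$$
\Lambda=\max_i\int_{\mathbb R}|q_i(\tau)-f_0(\tau)|\,(1+|\tau|)^{N-1}d\tau.
$$

Let $c_4$ be the constant of (F2) for $\mathcal F(N,[a,a+\beta])$. Choose a delay $L$ so large that $\kappa=L^{-N}$ satisfies

$$
\int_{-\infty}^{-L}|h|\le\frac\kappa4,\qquad 2c_0c_4\Lambda(1+L)^{N-1}\kappa\le\eta. \tag{A.5}
$$

Both conditions hold for large $L$, because $h$ decays faster than every power and $c_0,c_4,\Lambda$ do not depend on $L$.

Real combinations of $e^{-n\tau}$, $n\ge1$, are dense in $L^1(0,\infty)$. Approximating $h(\tau-L)$ on $\tau>0$ by such a combination gives $\mathcal C_s\in RH_\infty$ with

$$
\sup_\omega|\mathcal C_s(j\omega)-e^{-j\omega L}\psi(\omega)|<\kappa/2. \tag{A.6}
$$

A stable rational function takes only finitely many real values on the imaginary axis. Adding a suitable small real constant therefore removes all imaginary-axis zeros and preserves (A.6).

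Take the weights $p_i$ of Lemma 3 for this $\kappa$. Write $R\wedge W=\{\min(\rho,W):\rho\in R\}$, which depends continuously on $R$. Define

$$
k^*(R)=\sum_ip_i(R\wedge W)\,q_i(\tau(R))\quad\text{if }\tau(R)\ge W,
$$

and $k^*(R)=0$ otherwise. This function is continuous, since each $q_i$ has compact support in $(W,\infty)$. Moreover,

$$
k^*(R_J(t,\tau))=\sum_ip_i(R_J(t,W))\,q_i(\tau)\quad\text{for all }\tau\ge0. \tag{A.7}
$$

The controller is the network of Lemma 4(b), with $D_R=M(\infty)$.

**Step 6: Bound the Error.**

By homogeneity, let $v\in\mathcal V_N(I)$ have $\|v\|=1$. Fix $t$ and put

$$
\zeta(s)=\sum_k\psi(\omega_k)V_ke^{j\omega_k(t-L+s)}.
$$

This sum has at most $N$ nonzero terms, whose amplitudes add up to at most one. Suppose that

$$
|z_s(t+s)-\operatorname{Re}\zeta(s)|\le\kappa\quad\text{for }-W\le s\le0. \tag{A.8}
$$

If $p_i(R_J(t,W))>0$, Lemma 3 gives $|\zeta_i|_*\le2c_0\kappa$. Since $\psi_i[v](t-\tau)=\operatorname{Re}\zeta_i(L-\tau)$, (F2) and (A.5) give

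$$
\big|\big((q_i-f_0)*\psi_i[v]\big)(t)\big|\le2c_0c_4\Lambda(1+L)^{N-1}\kappa\le\eta.
$$

By Lemma 1, $|(\hat q_i-M_0)(1-\psi_i)|\le\eta$ at every frequency. Hence

$$
|(q_i*v)(t)-M_0[v](t)|\le2\eta
$$

for every index of positive weight. Averaging with the weights, and using (A.1), (A.7) and Lemma 4(b), yields

$$
\Big|D_Rv(t)+\int_0^\infty k(R_J(t,\tau))\,v(t-\tau)\,d\tau-M[v](t)\Big|\le4\eta=\varepsilon. \tag{A.9}
$$

In steady state, (A.6) implies (A.8) for every $t$. This proves (i).

For (ii), put $\bar w=\limsup|w|$. By (2), the effect of the initial state of the network tends to zero. So does the part of the integral in (A.9) with $\tau>t$. By Lemma 4(a), the direct contribution of $w$ to (A.4) is asymptotically at most $g_1\bar w$, where $g_1=|D_R|+c/\lambda$. Also,

$$
\limsup|z_s-\mathcal C_s[v]|\le g_2\bar w,
$$

where $g_2$ is the peak-to-peak gain of $\mathcal C_s$.

If $g_2\bar w<\kappa/2$, then (A.8) holds for all large $t$, and the asymptotic error is at most $\varepsilon+g_1\bar w$. Otherwise $\bar w\ge\kappa/(2g_2)$, and the asymptotic error is at most

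$$
g_1(1+\bar w)+\sup|M|\le g\bar w,\qquad g=g_1+\frac{2g_2}{\kappa}\big(g_1+\sup|M|\big).
$$

For $v=0$, the bound $g_1\bar w$ applies directly. This proves (ii).

For (iii), the steady-state trigger is a nonzero sinusoid. It has two zeros per period, and (A.4) shows that the output is periodic. If $w\to0$, the actual trigger converges to this sinusoid. Its late zeros then lie near zeros of the sinusoid, and it changes sign near each of them.

For each fixed $\tau$, the Hausdorff distance between the actual and steady-state records $R_J(t,\tau)$ therefore tends to zero. Uniform continuity of $k$ on compact sets, its exponential decay, and (A.4) give convergence of the output. ∎

## Appendix B. The Proof of Theorem 2

**Step 1: Write the Loop as a Cascade.**

The estimation error $\tilde x=x_p-\hat x$ and the observer satisfy

$$
\dot{\tilde x}=(A_p+F_oC_p)\tilde x+B_pd-F_o(r-n-w),\qquad v=r-n-w-C_p\tilde x,
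$$

$$
\dot{\hat x}=(A_p+B_pF_c)\hat x+F_ov+B_pm.
$$

Thus $v$, $z_s$ and $J$ do not depend on $m$. The loop is a cascade of stable linear systems and a FORE network. Existence, uniqueness and the estimate in (i) follow from Section 2.1 and (2).

**Step 2: Choose the Target Response.**

Put $G=(sI-A_p-B_pF_c)^{-1}F_o$, $\mathcal X=F_cG$ and $\mathcal Y=1-C_pG$. Up to exponentially decaying terms,

$$
v=\mathcal A(r-n-w)-\mathcal Bd,\qquad e=\mathcal Yv-\mathcal Bm,\qquad u=\mathcal Xv+\mathcal Am. \tag{B.1}
$$

All four transfer functions belong to $RH_\infty$. The observer equation also gives $v=\mathcal Ae+\mathcal Bu$, and hence $\mathcal A\mathcal Y+\mathcal B\mathcal X=1$.

By nonsingularity, and since $\mathcal A(\infty)=1$ and $\mathcal B(\infty)=0$,

$$
M=\frac{\mathcal Y\mathcal C^*-\mathcal X}{\mathcal A+\mathcal B\mathcal C^*}
$$

is a target response. Substitution gives

$$
\mathcal Y-\mathcal BM=\frac1{\mathcal A+\mathcal B\mathcal C^*},\qquad
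\mathcal X+\mathcal AM=\frac{\mathcal C^*}{\mathcal A+\mathcal B\mathcal C^*}. \tag{B.2}
$$

**Step 3: Apply Theorem 1.**

Use the controller of Theorem 1 for $M$, with tolerance $\varepsilon'$. Write $v=v_0+w_0$, where

$$
v_0=\mathcal A[r-n]-\mathcal B[d]\in\mathcal V_N(I).
$$

For a constant $c$ independent of the network,

$$
\|v_0\|\le c(\|r\|+\|d\|+\|n\|),\qquad \limsup|w_0|\le c\limsup|w|.
$$

Theorem 1(ii) gives $m=M[v_0]+m_0$, with

$$
\limsup|m_0|\le\varepsilon'\|v_0\|+g\limsup|w_0|.
$$

By (B.1) and (B.2), up to decaying terms,

$$
e-e^*=\mathcal Yw_0-\mathcal Bm_0,\qquad u-u^*=\mathcal Xw_0+\mathcal Am_0.
$$

The peak-to-peak gains of these filters do not depend on $\varepsilon'$. Taking $\varepsilon'$ small and enlarging $g$ proves (ii).

In case (iii), $\mathcal A(j\omega)\ne0$. Thus $v_0$ is a nonzero sinusoid, and $w_0\to0$. Theorem 1(iii) and (B.1) give the claims about the trigger and convergence. The HOSIDF bound follows from (4) and Parseval's identity. ∎

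## Appendix C. The Proof of Theorem 3

**Step 1: Suppress the Resets with a Constant.**

Let $\omega>0$ and $v=\alpha+\sin\omega t$, where $\alpha|\mathcal C_s(0)|>|\mathcal C_s(j\omega)|$. The steady-state trigger has no zeros, so $m=\mathcal C_l[v]$. Therefore

$$
|M(\omega)-\mathcal C_l(j\omega)|\le\sup_t|(M-\mathcal C_l)[v](t)|\le\delta_2(1+\alpha).
$$

Letting $\alpha$ decrease to its lower bound proves (6). The case $\omega=0$ follows by continuity.

**Step 2: Force Frequent Resets with a Fast Tone.**

Let $v=\sin\omega t+\alpha\sin\nu t$, where $\alpha|\mathcal C_s(\infty)|>|\mathcal C_s(j\omega)|$. For large $\nu$, the trigger has opposite signs at consecutive extrema of its fast component. Consecutive resets are then at most $2\pi/\nu$ apart.

By (2), the steady state and its derivative between resets are bounded independently of $\nu$. Each reset state thus changes by $O(1/\nu)$ between resets and is multiplied by $\gamma$ at each reset. Since $|\gamma|<1$, all reset states are $O(1/\nu)$ uniformly in time. The non-reset block is Hurwitz, so

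$$
m=\mathcal C_\infty[v]+O(1/\nu).
$$

Choose $\nu/\omega$ irrational. The supremum of a sum of sinusoids at these two frequencies is the sum of their amplitudes. Hence

$$
|M(\omega)-\mathcal C_\infty(j\omega)|\le\delta_2(1+\alpha)+O(1/\nu).
$$

Let $\nu\to\infty$, and then let $\alpha$ decrease to its lower bound. Since $\mathcal C_l$ and $\mathcal C_\infty$ belong to $RH_\infty$, the two bounds imply (7).

**Step 3: Let the Number of Tones Grow.**

Assume that $\Delta(M)>0$. The Hahn–Banach and Riesz representation theorems give a complex measure $\mu$ on $\mathbb R\cup\{\infty\}$, of total variation at most one, such that

$$
\operatorname{Re}\int M\,d\mu=\Delta(M),\qquad \operatorname{Re}\int H(j\omega)\,d\mu=0\quad(H\in RH_\infty).
$$

Replace $\mu(E)$ by $\big(\mu(E)+\overline{\mu(-E)}\big)/2$, so that these integrals are real. Taking $H=s/(s+p)$ and letting $p\to\infty$ shows that $\mu(\{\infty\})=0$.

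Put $v(t)=\int e^{j\omega t}d\mu(\omega)$, which is real, bounded and continuous. Taking $H=1/(s+p)$ gives

$$
\int_0^\infty e^{-p\tau}v(-\tau)\,d\tau=0\quad\text{for all }p>0.
$$

Thus $v=0$ on $(-\infty,0]$.

Discretize $\mu$ on symmetric, increasingly fine partitions of expanding bounded intervals. This gives finite multi-sines $v_k$ with

$$
\|v_k\|\le1,\qquad v_k(t)\to v(t)\text{ for every }t,\qquad M[v_k](0)\to\Delta(M).
$$

By (2) and dominated convergence, their steady-state outputs satisfy $m_k(0)\to0$, whatever the reset instants. Therefore $\sup_N\delta_N\ge\Delta(M)$. ∎
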